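\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SPD}{\mathsf{SPD}}
\newcommand{\tilO}{\widetilde{O}}
\newcommand{\tilOm}{\widetilde{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Single-Source Shortest Paths Need Polynomially Many Rounds\\ in the Hybrid Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hybrid network model of Augustine, Hinnenthal, Kuhn, Scheideler and Schneider, the $n$ nodes of a graph have unlimited bandwidth to their neighbors and can also exchange a few short messages per round with arbitrary nodes. Those authors solve the single-source shortest paths problem (SSSP) exactly in $\tilO(\sqrt{\SPD})$ rounds, where $\SPD$ is the shortest path diameter.

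We show that the exponent $1/2$ is optimal. For every $\eps>0$ there is a small $\delta>0$ such that, for $\log^2 n\le D\le n^\delta$, randomized algorithms need $\tilOm(D^{1/2-\eps})$ rounds on unweighted graphs of diameter at most $D$. In particular, exact SSSP takes $n^{\Omega(1)}$ rounds, although $(1+o(1))$-approximate distances can be computed in polylogarithmic time.

We also determine the role of the other parameters. If the local capacity is at most $n^\delta$, the bound rises to $\tilOm(D^{1-\eps})$. On a fixed weighted topology of radius $R\le n^\delta$, even $n^{1-\eps}$ global messages per node and round do not save a single round over flooding when the distance between two central nodes is sought. Finally, for $n^{-\delta}\le\eta\le 1/\log^2 n$, a $(1+\eta)$-approximation of one weighted distance needs $\tilOm(\eta^{-(1-\eps)})$ rounds, which nearly matches the known $\tilO(1/\eta)$ algorithm.
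\end{abstract}

\section{Introduction}

A device in a modern network often has two ways to reach other devices. It has fast links to those nearby, and it has a narrow connection to all the others through shared infrastructure. A phone with a short-range radio and a cellular interface is the standard example. Augustine et al.~\cite{AHK} proposed a model for such networks and used shortest paths to measure how much the narrow connection is worth.

For many sources, the answer is well understood. All-pairs shortest paths take $\widetilde\Theta(\sqrt n)$ rounds~\cite{AHK,KS20}, and the lower bound holds because each node has to receive a long output.\footnote{The tilde hides factors polylogarithmic in $n$. Logarithms are to base $2$.} With a single source, each node outputs one number, and this argument gives nothing. Approximate distances can in fact be found in polylogarithmic time~\cite{CHLS}. For exact distances, the published algorithms take $\tilO(\sqrt{\SPD})$~\cite{AHK} and $\tilO(n^{1/3})$~\cite{CLP} rounds, and we know of no published lower bound beyond logarithmic.

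In this paper we prove a polynomial lower bound for exact SSSP, with the optimal exponent of $\SPD$. We recall the model in Section~\ref{sec:model}, describe the results in Section~\ref{sec:contrib}, and discuss earlier work in Section~\ref{sec:related}.

\subsection{Hybrid Communication Model}\label{sec:model}

The local network is a connected undirected graph $G$ on nodes with identifiers $1,\dots,n$. Edge weights are positive integers, at most polynomial in $n$. Initially a node knows $n$, its identifier, its neighbors and the weights of its incident edges. Computation proceeds in synchronous rounds, local computation is free, and a message has $O(\log n)$ bits.

In one round, each edge of $G$ carries up to $\lambda$ messages. In addition, each node may send and receive up to $\gamma\ge 1$ \emph{global} messages, to and from arbitrary nodes. If too many messages are addressed to a node, an adversary selects the ones that arrive. We call $\lambda$ the \emph{local capacity} and $\gamma$ the \emph{global capacity}. The standard model has $\lambda=\infty$ and $\gamma=O(\log n)$.

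All our lower bounds hold for algorithms that use shared randomness and succeed with probability $2/3$. They hold even if just one designated node has to output its distance from the source.

\subsection{Contributions}\label{sec:contrib}

Table~\ref{tab} lists our results next to the corresponding upper bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llllll}
\toprule
Approx. & Weights & $\lambda$ & $\gamma$ & Lower bound & Upper bound\\
\midrule
Exact & unweighted & $\infty$ & $n^\delta$ & $\tilOm(D^{1/2-\eps})$ & $\tilO(\sqrt D)$~\cite{AHK}\\
Exact & unweighted & $n^\delta$ & $n^\delta$ & $\tilOm(D^{1-\eps})$ & $D$ (breadth-first search)\\
Exact & weighted & $\infty$ & $n^{1-\eps}$ & $R$ & $R$ (flooding)\\
$1+\eta$ & weighted & $\infty$ & $n^\delta$ & $\tilOm(\eta^{-(1-\eps)})$ & $\tilO(1/\eta)$~\cite{GKZ}\\
\bottomrule
\end{tabular}
\caption{Rounds needed to compute one distance. Here $D$ is the hop diameter, $R$ is the hop eccentricity of the target, and $\delta=\delta(\eps)>0$. The lower bounds assume $D,\,1/\eta\in[\log^2 n,n^\delta]$ and $R\le n^\delta$.}
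\label{tab}
\end{table}

\paragraph{Exact SSSP.}
Our main result is Theorem~\ref{thm:exact}. On unweighted graphs $\SPD=D$, so the theorem excludes a running time of $\SPD^{1/2-\eps}\cdot n^{o(1)}$ for every $\eps>0$. It also separates exact from approximate SSSP exponentially.

\paragraph{Local Capacity.}
The $\tilO(\sqrt{\SPD})$ algorithm of~\cite{AHK} sends polynomially many messages per round over local edges. The second part of Theorem~\ref{thm:exact} shows that this cannot be avoided. With $\lambda,\gamma=n^{o(1)}$, no algorithm runs in $D^{1-\eps}\cdot n^{o(1)}$ rounds.

\paragraph{Global Capacity.}
With $\lambda=\infty$ and $\gamma=n$, a node of maximum degree can collect the whole graph, and SSSP takes $O(1)$ rounds~\cite[proof of Theorem~3.4]{CLP}. Theorem~\ref{thm:chain} shows that at $\gamma=n^{1-\eps}$ the global mode can be of no use at all, even when the topology is known in advance.

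\paragraph{Approximate SSSP.}
Theorem~\ref{thm:approx} shows that the exponent of $1/\eta$ in the algorithm of Grunau, Kyng and Zuzic~\cite{GKZ} is optimal.

\paragraph{Limitations.}
The constant $\delta$ is very small, and we do not determine the complexity of exact SSSP as a function of $n$ alone. Some upper limit on $D$ is necessary in the first row of Table~\ref{tab}, because of the $\tilO(n^{1/3})$ algorithm. Our hard graphs have polynomially large degrees, so the results say nothing about bounded-degree networks.

\subsection{Related Work}\label{sec:related}

After~\cite{AHK}, exact SSSP in the hybrid model was solved in $\tilO(n^{2/5})$ rounds by Kuhn and Schneider~\cite{KS20} and in $\tilO(n^{1/3})$ rounds by Censor-Hillel, Leitersdorf and Polosukhin~\cite{CLP}. Chang, Hecht, Leitersdorf and Schneider~\cite{CHLS} compute $(1+\eta)$-approximate SSSP in $\tilO(1/\eta^2)$ rounds. The $\tilO(1/\eta)$ bound of~\cite{GKZ} is for transshipment, which includes the distance between two nodes.

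Polynomial lower bounds in the model are known for many sources~\cite{AHK,KS20,CHLS}, for the diameter and radius~\cite{KS20,AG}, and for routing schemes~\cite{KS22}. They bound the total amount of information that must cross a bottleneck. We borrow from these works, and from Das Sarma et al.~\cite{DHK}, the idea of separating two players by long paths. For one source, however, two players can solve the problem with near-linear communication, so we must also use the limit on the number of rounds.

Such trade-offs have been studied for graph streaming. For reachability and exact distances, Guruswami and Onak~\cite{GO} proved that near-linear space requires $\Omega(\log n/\log\log n)$ passes. Hoppenworth et al.~\cite{HLMT}, who give an $n^{1/3+o(1)}$-pass algorithm, list this as the best known lower bound. Assadi and Raz~\cite{AR} and Chen et al.~\cite{CKP} proved almost quadratic space bounds for two and for $o(\sqrt{\log n})$ passes, respectively.

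Our construction uses several known ideas. As in~\cite{AR,CKP}, a dense graph contains many matchings, and smaller hard instances on both sides of it select the relevant one. Hiding a pointer as the unique solution of a search problem comes from Assadi, Chen and Khanna~\cite{ACK}. Using convexity to force lattice paths to be straight goes back to Behrend~\cite{Beh} and Hesse~\cite{Hes}. The shape of our recursion follows Bennett's time--space trade-off for reversible computation~\cite{Ben}. We pass from queries to communication with the lifting theorem of Chattopadhyay et al.~\cite{CFK}, which is the only substantial result that our lower bounds use without proof.

\section{Overview}

This section explains the approach and states the theorems. The proofs follow in Sections~\ref{sec:formula} to~\ref{sec:networks}.

\subsection{Preliminaries and Problem Definitions}

We write $[S]=\{1,\dots,S\}$, and $|\cdot|$ for the Euclidean norm of a vector. The distance $d(u,v)$ is the smallest weight of a $u$-$v$ path. The shortest path diameter $\SPD$ is the least number such that every pair of nodes is joined by a shortest path with at most that many edges.

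\paragraph{Single-Source Shortest Paths (SSSP).}
Given a source $s$, each node $v$ must output $d(s,v)$. In the $(1+\eta)$-approximate problem, it must output a value between $d(s,v)$ and $(1+\eta)\,d(s,v)$.

\paragraph{Layered Reachability.}
Disjoint vertex sets $V_0=\{s\},V_1,\dots,V_h=\{t\}$ are fixed. The input consists of arc sets $E_i\subseteq V_{i-1}\times V_i$. Alice knows those with odd $i$, and Bob knows those with even $i$. They must decide whether there is a directed $s$-$t$ path. A \emph{protocol} may use public coins and err with probability $1/3$. The players take turns sending messages, and the last message contains the answer.

\paragraph{Parallel Decision Trees.}
A parallel decision tree of depth $r$ with $q$ queries reads its Boolean input in at most $r$ rounds. In each round it queries a set of bits that may depend on earlier answers. It queries at most $q$ bits in total.

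\subsection{Trading Rounds for Communication}

The basic building block is a table with $K$ rows and $K$ columns, together with a pointer to one row. We want to know whether that row contains a true entry. The pointer is given as $K$ bits, of which at most one is true. Reading the pointer and then the row takes two rounds and $2K$ queries, while a single round needs about $K^2$ queries. We replace every bit by a smaller instance of the same problem, up to depth $S$. With enough rounds, the resulting formula can be evaluated with about $K^S$ queries per round. In Section~\ref{sec:formula} we show that running ahead of $m$ unknown pointers costs about $K^{S+m}$ queries.

Next we turn the formula into a layered graph with not many more than $K^S$ vertices. The entry in row $v$ and column $z$ becomes a line segment with starting point $z$ and slope $v$. The $K^2$ segments then share about $K$ vertices per layer. A path could cheat by changing from one segment to another. To detect this, each vertex carries a counter that adds up squared step lengths, so that only straight paths arrive with the minimum count. We check the pointer on both sides of the table, which fixes the slope. All levels of the recursion use the same coordinates, each at a finer scale than the one before. This is done in Section~\ref{sec:fold}.

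Checking a pointer twice doubles its share of the layers without making the problem harder. We therefore nest pointers inside pointers only $J=S/L$ times, for a large constant $L$. The result is the following trade-off.

\begin{proposition}\label{prop:comm}
Fix integers $\mu\ge1$ and $L\ge\mu+2$, and a real $\zeta\in(0,1)$. There are constants $c_1\ge1$ and $\delta_0>0$ such that the following holds for all large $N$ and all integers $1\le J\le\delta_0\log N$. There are sets $V_0,\dots,V_h$ of total size at most $N$, with $2\le h\le c_1(6L)^J\log N$, on which every protocol for layered reachability with at most $(L/(\mu+1))^J$ messages uses at least $N^{1+\mu/L-\zeta}$ bits.
\end{proposition}

\subsection{Lower Bounds for Exact SSSP}

For $\mu=1$ and large $L$, Proposition~\ref{prop:comm} forces almost $h$ messages unless the communication is polynomially superlinear. We replace each vertex by a path of length almost $h$ that runs from Alice's side of the network to Bob's. A fast algorithm cannot use these paths to move information between the two sides. The global mode carries only about $n$ messages per round, so almost $h$ rounds are needed, while the diameter is about $h^2$. If $\lambda$ is small, the long paths are unnecessary.

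\begin{theorem}\label{thm:exact}
For every $\eps\in(0,1/2)$ there is a $\delta>0$ such that the following holds for all large $n$, all $\log^2 n\le D\le n^\delta$ and all $\gamma\le n^\delta$. An algorithm that solves SSSP on unweighted $n$-node graphs of diameter at most $D$ needs
\begin{enumerate}
\item[(a)] $\Omega\big((D/\log n)^{1/2-\eps}\big)$ rounds if $\lambda=\infty$, and
\item[(b)] $\Omega\big((D/\log n)^{1-\eps}\big)$ rounds if $\lambda\le n^\delta$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds for Large Global Capacity}

Taking $\mu$ close to $L$ makes the communication bound almost quadratic. Let $C_{R,N}$ be the \emph{chain of cliques} with node set $\{-R,\dots,R\}\times[N]$, in which two distinct nodes are adjacent if their first coordinates differ by at most one. The nodes with first coordinate $0$ form its \emph{middle clique}.

\begin{theorem}\label{thm:chain}
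For every $\eps\in(0,1)$ there is a $\delta>0$ such that the following holds whenever $n=(2R+1)N$ is large and $1\le R\le n^\delta$. Let $\lambda=\infty$ and $\gamma\le n^{1-\eps}$. On $C_{R,N}$ with edge weights in $[n]$, a node of the middle clique needs $R$ rounds to learn its distance from another node of the middle clique. Flooding over local edges achieves this bound.
\end{theorem}

\subsection{Lower Bounds for Approximate SSSP}

With weights, we can make each arc of the layered graph as heavy as one of the long paths. A single backward step then increases the distance by a factor of $1+1/h$.

\begin{theorem}\label{thm:approx}
For every $\eps\in(0,1/2)$ there is a $\delta>0$ such that the following holds for all large $n$, all $n^{-\delta}\le\eta\le1/\log^2 n$, all $\gamma\le n^\delta$ and $\lambda=\infty$. An algorithm for $(1+\eta)$-approximate SSSP on weighted $n$-node graphs needs $\Omega\big((\eta\log n)^{-(1-\eps)}\big)$ rounds.
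\end{theorem}

\section{Pointer Formulas}\label{sec:formula}

In this section we define the formula and prove a lower bound for parallel decision trees. Fix integers $S\ge J\ge1$ and $m\ge1$, and a set $\Sigma$ of size $K\ge2$ with a distinguished element $0$.

\begin{definition}[Pointer Formula]
The formula $\Phi$ is a rooted tree of \emph{gates}. The gates of depth $S$ are \emph{leaves}, and each holds its own Boolean variable. Every tree edge is a \emph{pointer edge} or a \emph{table edge}. A gate of depth less than $S$ is \emph{branching} if its path from the root has fewer than $J$ pointer edges, and \emph{plain} otherwise.
\begin{itemize}
\item A branching gate has pointer children $P_v$ for $v\in\Sigma$ and table children $Q_{v,z}$ for $v,z\in\Sigma$. Its value is $\bigvee_v\big(P_v\wedge\bigvee_z Q_{v,z}\big)$.
\item A plain gate has only the table children $Q_{0,z}$ for $z\in\Sigma$. Its value is $\bigvee_z Q_{0,z}$.
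\end{itemize}
An assignment to the leaves is \emph{valid} if every branching gate has at most one true pointer child.
\end{definition}

The number $M$ of leaves satisfies $K^{2S}\le M\le K^{3S}$.

\subsection{The Hard Distribution}

For each gate $g$ we define distributions $\cY_g$, $\cB_g$ and $\cF_g$ on assignments to the leaves below $g$. A sample from $\cY_g$ comes with a distinguished leaf, its \emph{key}. To sample from $\cB_g$, sample from $\cY_g$ and set the key to $0$.

If $g$ is a leaf, it has value $1$ under $\cY_g$ and is its own key. It has value $0$ under $\cF_g$. For other gates we use the following rules, in which the subtrees of different children are sampled independently.
\begin{itemize}
\item $\cY_g$: If $g$ is branching, choose $(v,z)\in\Sigma^2$ uniformly and \emph{select} the children $P_v$ and $Q_{v,z}$. If $g$ is plain, choose $z\in\Sigma$ uniformly and select $Q_{0,z}$. Sample the selected children from $\cY$ and all others from $\cF$. The key of $g$ is the key of its selected table child.
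\item $\cF^0_g$: Sample all children from $\cF$.
\item $\cF^1_g$: If $g$ is branching, sample one uniformly chosen pointer child from $\cY$ and all other children from $\cF$. If $g$ is plain, let $\cF^1_g=\cF^0_g$.
\item $\cF_g=\frac13\big(\cB_g+\cF^0_g+\cF^1_g\big)$.
\end{itemize}
We write $\cF_g(x)$ for the probability of the restriction of an assignment $x$ to the leaves below $g$, and similarly for the other distributions. We omit the subscript at the root. The following fact follows by induction from the leaves.

\begin{fact}\label{fact:dist}
All these distributions produce valid assignments. The gate $g$ is true under $\cY_g$ and false under $\cB_g$ and $\cF_g$. Moreover $\cB_g(x)\le3\cF_g(x)$, and if $g$ is not a leaf, then $\cF^0_g(x),\cF^1_g(x)\le3\cF_g(x)$.
\end{fact}

Let $X$ be a sample from $\cY$, and let $\cW$ be the family of subsets of $[S]$ of size at most $J$. Each $I\in\cW$ defines a \emph{walk} $g_0,\dots,g_S$ from the root. Here $g_i$ is the selected pointer child of $g_{i-1}$ if $i\in I$, and the selected table child otherwise. Let $\kappa(I)=g_S$. In particular, $\kappa(\emptyset)$ is the key of the root. We write
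\[
I_{<i}=I\cap[i-1]\qquad\text{and}\qquad I^i=I_{<i}\cup\{i\}.
\]
The gate $g_{i-1}$ is branching exactly if $I^i\in\cW$. In that case it has a second selected child $\bar g_i\neq g_i$. The key of $\bar g_i$ is $\kappa(I_{<i})$ if $i\in I$, and it is $\kappa(I^i)$ if $i\notin I$.

The next lemma says that $\kappa(I)$ is hard to locate once some of these keys are erased.

\begin{lemma}\label{lem:hide}
Let $I\in\cW$, and let $O\subseteq[S]\setminus I$ consist of $m$ positions $i$ with $I^i\in\cW$. Obtain $X'$ from $X$ by setting to $0$ the leaf $\kappa(I)$, the leaves $\kappa(I_{<i})$ for $i\in I$, and the leaves $\kappa(I^i)$ for $i\in O$. Then for every assignment $x$ and every leaf $\ell$,
\[
\Pr\big[X'=x\text{ and }\kappa(I)=\ell\big]\le 9^S K^{-S-m}\,\cF(x).
\]
\end{lemma}

\begin{proof}
Let $g_0,\dots,g_S$ be the path from the root to $\ell$. We may assume that its pointer edges are exactly at the positions in $I$, since otherwise the probability is $0$. Let $f_i$ be the probability, given that the walk reaches $g_i$, that it ends at $\ell$ and that $X'$ agrees with $x$ below $g_i$. Under this condition the subtree of $g_i$ is sampled from $\cY_{g_i}$. The erased leaves in it are $\kappa(I)$ and the keys of $\bar g_j$ for $j>i$ with $j\in I\cup O$.

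Since $\kappa(I)$ is erased, $f_S=\cF_\ell(x)$. Suppose that $f_i\le\alpha\,\cF_{g_i}(x)$, and put $g=g_{i-1}$. If $g$ is branching, let $\Pi_{v,z}$ be the product of $\cF_{g'}(x)$ over all children $g'$ other than $P_v$ and $Q_{v,z}$. There are four cases.
\begin{enumerate}
\item If $g$ is plain, it selects $g_i$ with probability $1/K$, so $f_{i-1}\le\frac{\alpha}{K}\cF^0_g(x)$.
\item If $i\in I$ and $g_i=P_v$, then
$f_{i-1}=\frac1{K^2}\sum_z f_i\,\cB_{Q_{v,z}}(x)\,\Pi_{v,z}\le\frac{3\alpha}{K}\cF^0_g(x)$.
\item If $i\in O$ and $g_i=Q_{v,z}$, then
$f_{i-1}=\frac1{K^2}f_i\,\cB_{P_v}(x)\,\Pi_{v,z}\le\frac{3\alpha}{K^2}\cF^0_g(x)$.
\item If $g$ is branching, $i\notin I\cup O$ and $g_i=Q_{v,z}$, then
$f_{i-1}=\frac1{K^2}f_i\,\cY_{P_v}(x)\,\Pi_{v,z}\le\frac{\alpha}{K}\cF^1_g(x)$.
\end{enumerate}
Cases 2 and 3 use $\cB\le3\cF$. By Fact~\ref{fact:dist} we get $f_{i-1}\le\frac{9\alpha}{K}\cF_g(x)$ in every case, with an additional factor $1/K$ if $i\in O$. Iterating from $i=S$ down to $i=1$ bounds $f_0$ as claimed.
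\end{proof}

\subsection{A Lower Bound for Parallel Decision Trees}

We now describe the leaves that a decision tree should not have found after $\tau$ rounds. Let $U_0=\cW$ and
\[
U_\tau=\big\{I\in U_{\tau-1}\;:\;I^i\in U_{\tau-1}\text{ for at least $m$ positions }i\in[S]\setminus I\big\}.
\]

\begin{lemma}\label{lem:schedule}
Each $U_\tau$ is closed under taking subsets. If $r\le\binom SJ\big/\binom{J+m}{J}$, then $\emptyset\in U_r$.
\end{lemma}

\begin{proof}
The first claim holds for $U_0$. Let $I'\subseteq I\in U_\tau$. Every $i\notin I$ satisfies $i\notin I'$ and $(I')^i\subseteq I^i$. So if $U_{\tau-1}$ is closed under subsets, then $I'\in U_\tau$.

Next we show that $|U_{\tau-1}\setminus U_\tau|\le\binom{J+m}{J}$. Let $I\in U_{\tau-1}\setminus U_\tau$, and call a position $i$ \emph{open} if $I^i\in U_{\tau-1}$. Every $i\in I$ is open, because then $I^i\subseteq I$. Fewer than $m$ positions outside $I$ are open. For each open position, in increasing order, write $1$ if it belongs to $I$ and $0$ otherwise. Append bits so that the string has exactly $J$ ones and $m$ zeros.

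This string determines $I$. Indeed, once $I_{<i}$ is known, we know whether $i$ is open. If it is, the next bit tells whether $i\in I$. If it is not, then $i\notin I$. This proves the bound on $|U_{\tau-1}\setminus U_\tau|$.

Since $|\cW|>\binom SJ$, the family $U_r$ is nonempty, and so it contains $\emptyset$.
\end{proof}

\begin{lemma}\label{lem:query}
Suppose that a randomized parallel decision tree of depth $r\le\binom SJ\big/\binom{J+m}{J}$ with $q$ queries evaluates $\Phi$ on every valid assignment with error at most $2/5$. Then $q\ge K^{S+m}/(5\cdot36^S)$.
\end{lemma}

\begin{proof}
Fix the coins so that the error is at most $2/5$ on the distribution $\frac12(\cY+\cB)$. If the tree does not query $\kappa(\emptyset)$ on input $X$, it gives the same answer after this leaf is set to $0$, and one of the two answers is wrong. Hence it queries $\kappa(\emptyset)$ on input $X$ with probability at least $1/5$.

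In that event, by Lemma~\ref{lem:schedule}, there is a first round $\tau\in[r]$ in which the tree queries a leaf $\kappa(I)$ with $I\in U_\tau$. We bound the probability that this happens for a fixed pair $(\tau,I)$.

Fix a set $O$ of $m$ positions $i\notin I$ with $I^i\in U_{\tau-1}$, and define $X'$ as in Lemma~\ref{lem:hide}. Every erased leaf is of the form $\kappa(I')$ with $I'\in U_{\tau-1}$. As $U_{\tau-1}\subseteq U_{\tau'}$ for all $\tau'<\tau$, none of these leaves was queried before round $\tau$. So the tree makes the same queries in rounds $1,\dots,\tau$ on $X'$ as on $X$. In particular, it queries $\kappa(I)$ on input $X'$. By Lemma~\ref{lem:hide}, this has probability at most
\[
\sum_x\ \sum_{\ell\text{ queried on }x}9^SK^{-S-m}\cF(x)\;\le\;q\,9^SK^{-S-m}.
\]
There are at most $r\,|\cW|\le4^S$ pairs $(\tau,I)$. Hence $1/5\le q\,36^SK^{-S-m}$.
\end{proof}

\section{Folding a Formula into a Layered Graph}\label{sec:fold}

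In this section we reduce the evaluation of $\Phi$ to layered reachability and prove Proposition~\ref{prop:comm}. For integers $k\ge1$ and $p\ge2$, let
\[
\Sigma=\{0,\dots,p-1\}^k,\qquad K=p^k,\qquad\Lambda=4kp.
\]
For each leaf $\ell$, Alice holds a string $A_\ell\in\{0,1\}^b$ and Bob holds a string $B_\ell\in\{0,1\}^b$. The value of the leaf is $\ip{A_\ell}{B_\ell}\bmod 2$.

A \emph{point} is a pair $(x,c)\in\mathbb Z^k\times\mathbb Z$ with \emph{position} $x$ and \emph{counter} $c$. The \emph{slack} from one point to another is
\[
\sigma\big((x,c),(x',c')\big)=c'-c-|x'-x|^2 .
\]

\subsection{The Construction}

\paragraph{Blocks and Labels.}
A \emph{block} is a string $\beta\in\{1,2,3\}^i$ with $0\le i\le S$ and at most $J$ letters different from $2$. The \emph{gates of $\beta$} are the gates of depth $i$ whose path from the root has pointer edges exactly where $\beta$ has a letter different from $2$. They are all leaves, all branching or all plain, and we call the block a leaf block, a branching block or a plain block accordingly.

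In each block, every gate $g$ gets a \emph{label} $(x,u,c)\in\mathbb Z^k\times\mathbb Z^k\times\mathbb Z$. Its \emph{entry} is the point $(x,c)$, and its \emph{exit} is the point $(x+u,c+|u|^2)$. Thus a label is the same as a pair of points with slack $0$. The root has label $(0,0,0)$ in the empty block.

Let $g$ be a gate of $\beta$ that is not a leaf, with label $(x,u,c)$. For every table child $Q_{v,z}$ of $g$ we define eight \emph{waypoints}
\[
\pi_j(g,v,z)=\Big(\Lambda(7x+ju)+a_j,\;\;\Lambda^2\big(7c+j|u|^2\big)+2\Lambda\ip{u}{a_j}+\theta_j\Big),
\]
where $a_j$ and $\theta_j$ are given by
\[
\begin{array}{c|cccccccc}
j&0&1&2&3&4&5&6&7\\\hline
a_j&0&v&v&z&z+v&v&v&0\\
\theta_j&0&0&0&2\ip vz&2\ip vz+|v|^2&0&0&0
\end{array}
\]
Let $a'_j,\theta'_j$ be the values for a second table child $Q_{v',z'}$ of the same gate. Expanding the square gives
\begin{equation}\label{eq:slack}
\sigma\big(\pi_{j-1}(g,v,z),\,\pi_j(g,v',z')\big)=\theta'_j-\theta_{j-1}-|a'_j-a_{j-1}|^2 .
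\end{equation}
For $(v',z')=(v,z)$ and $j\in\{2,4,6\}$, this slack is $0$. We can therefore label the children of $g$ as follows.
\begin{itemize}
\item In block $\beta1$, the child $P_v$ has entry $\pi_1$ and exit $\pi_2$.
\item In block $\beta2$, the child $Q_{v,z}$ has entry $\pi_3$ and exit $\pi_4$.
\item In block $\beta3$, the child $P_v$ has entry $\pi_5$ and exit $\pi_6$.
\end{itemize}
The first and third rules apply only if $g$ is branching, and their waypoints do not depend on $z$.

\begin{lemma}\label{lem:labels}
Consider a block of length $i$.
\begin{enumerate}
\item[(a)] Different gates of the block have different pairs $(x,u)$.
\item[(b)] Every label has $u\in[0,\Lambda^i)^k$. All entries and exits lie in $\mathrm{Box}_i=[0,(7\Lambda)^i)^k\times[0,(8\Lambda^2)^i)$, and all waypoints lie in $\mathrm{Box}_{i+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i$. A child of a gate with label $(x,u,c)$ has $x'=\Lambda(7x+ju)+a$ and $u'=\Lambda u+a^*$. Here $j\in\{1,3,5\}$ is determined by the block, and $(a,a^*)$ is $(v,0)$ for $P_v$ and $(z,v)$ for $Q_{v,z}$. Reducing $x'$ and $u'$ modulo $\Lambda$ recovers $a$ and $a^*$, and then $u$ and $x$. This proves (a) and the bound on $u$.

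For the waypoints, note that $7x+ju=(7-j)x+j(x+u)$, and likewise for the counter. So all coordinates are nonnegative. A position coordinate is at most $7\Lambda((7\Lambda)^i-1)+2p<(7\Lambda)^{i+1}$. For the counter we have
\[
2\Lambda\ip{u}{a_j}+\theta_j\le 4kp\Lambda(\Lambda^i-1)+3kp^2\le\Lambda^{i+2}.
\]
Hence the counter is less than $7\Lambda^2(8\Lambda^2)^i+\Lambda^{i+2}\le(8\Lambda^2)^{i+1}$.
\end{proof}

For each block $\beta$ we build a layered directed graph $\Gamma_\beta$. Its first layer is the set of entries of the gates of $\beta$, and its last layer is the set of their exits. Layers are sets, so different gates may share vertices and arcs.

\paragraph{Leaf Blocks.}
The graph has layers $0,\dots,2b$. For a leaf $\ell$ with label $(x,u,c)$, let
\[
\rho_j(\ell)=(2bx+ju,\ 2bc+j|u|^2).
\]
A vertex of layer $j$ consists of a point $\rho_j(\ell)$ and a \emph{state}. The state is one bit for even $j$ and a pair of bits for odd $j$. Layer $0$ has only state $0$, and layer $2b$ has only state $1$. Dividing by $2b$ identifies these two layers with the entries and the exits. For every leaf $\ell$ of the block, every $i\in[b]$ and all bits $y,y'$, the players add the following arcs whenever both endpoints exist:
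\begin{align*}
\text{Alice:}&\quad\big(\rho_{2i-2}(\ell),\,y\big)\to\big(\rho_{2i-1}(\ell),\,(y,A_{\ell,i})\big),\\
\text{Bob:}&\quad\big(\rho_{2i-1}(\ell),\,(y,y')\big)\to\big(\rho_{2i}(\ell),\,y\oplus y'B_{\ell,i}\big).
\end{align*}

\paragraph{Other Blocks.}
For $j=0,\dots,7$, let the layer $Z_j$ be the set of all points $\pi_j(g,v,z)$ with $g$ a gate of $\beta$. The map $(x,c)\mapsto(7\Lambda x,7\Lambda^2c)$ identifies the entries with $Z_0$ and the exits with $Z_7$. For $j\in\{1,3,5,7\}$ we add all arcs
\[
\pi_{j-1}(g,v,z)\to\pi_j(g,v,z).
\]
Between $Z_3$ and $Z_4$ we insert $\Gamma_{\beta2}$. If the block is branching, we insert $\Gamma_{\beta1}$ between $Z_1$ and $Z_2$, and $\Gamma_{\beta3}$ between $Z_5$ and $Z_6$. If it is plain, we instead add the above arcs for $j\in\{2,6\}$ as well. The arcs between waypoints do not depend on the input.

\subsection{Correctness}

The next lemma shows that sharing vertices creates no wrong path of slack zero.

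\begin{lemma}\label{lem:sound}
Suppose that the leaf values form a valid assignment. For every block $\beta$ the following holds.
\begin{enumerate}
\item[(a)] If a gate of $\beta$ is true, then $\Gamma_\beta$ has a path from its entry to its exit.
\item[(b)] If $\Gamma_\beta$ has a path from an entry $\xi$ to an exit $\xi'$, then $\sigma(\xi,\xi')\ge0$. If $\sigma(\xi,\xi')=0$, then $\xi$ and $\xi'$ are the entry and the exit of one true gate of $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction, starting with the leaf blocks. For (a), the arcs of a leaf accumulate its inner product in the state, so a true leaf has a path from state $0$ to state $1$. For any other true gate $g$, take a pair $(v,z)$ that makes it true and follow the waypoints $\pi_j(g,v,z)$.

For (b), write $\xi=(x,c)$, $\xi'=(x+u,c')$ and $\sigma=\sigma(\xi,\xi')$.

\emph{Leaf blocks.} Let the $j$-th arc of the path come from a leaf $\ell_j$ whose label begins with $(x_j,u_j)$. Then $\sum_ju_j=2bu$ and $\sum_j|u_j|^2=2b(c'-c)$. Hence
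\[
2b\,\sigma=\sum_j|u_j-u|^2\ge0.
\]
If $\sigma=0$, then $u_j=u$ for all $j$. The position in layer $j-1$ then equals both $2bx+(j-1)u$ and $2bx_j+(j-1)u$, so $x_j=x$. By Lemma~\ref{lem:labels}(a), all arcs come from one leaf. The path joins its entry to its exit and changes the state from $0$ to $1$, so this leaf is true.

\emph{Other blocks: the slack is nonnegative.} Let $\xi_j$ be the vertex of the path in $Z_j$. Let $\sigma_j=\sigma(\xi_{j-1},\xi_j)$, and let $\Delta_j$ be the position of $\xi_j$ minus the position of $\xi_{j-1}$. Then $\sum_j\Delta_j=7\Lambda u$ and $\sum_j(\sigma_j+|\Delta_j|^2)=7\Lambda^2(c'-c)$. Hence
\begin{equation}\label{eq:main}
7\Lambda^2\sigma=\sum_{j=1}^7\sigma_j+\sum_{j=1}^7|\Delta_j-\Lambda u|^2 .
\end{equation}
For even $j$ we have $\sigma_j\ge0$, either by induction or, for the arcs of a plain block, by~\eqref{eq:slack}. For odd $j$, step $j$ is an arc that comes from some triple $(g_j,v_j,z_j)$. By~\eqref{eq:slack},
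\[
\sigma_1=-|v_1|^2,\quad
\sigma_3=2\ip{v_3}{z_3}-|z_3-v_3|^2,\quad
\sigma_5=-|v_5+z_5|^2,\quad
\sigma_7=-|v_7|^2 .
\]
These four numbers sum to at least $-7kp^2>-7\Lambda^2$. Since $\sigma$ is an integer, \eqref{eq:main} gives $\sigma\ge0$.

\emph{Slack zero forces a single gate.} Suppose that $\sigma=0$. By~\eqref{eq:main}, $|\Delta_j-\Lambda u|\le\sqrt{7k}\,p\le3kp$ for all $j$. Let $j$ be odd, and let the label of $g_j$ begin with $(x_j,u_j)$. Every coordinate of $\Delta_j-\Lambda u_j$ has absolute value less than $p$. So $\Lambda\|u_j-u\|_\infty<3kp+p\le\Lambda$, which gives $u_j=u$.

The position of $\xi_{j-1}$ differs from $\Lambda(7x+(j-1)u)$ by at most $6\cdot3kp$ in each coordinate. It differs from $\Lambda(7x_j+(j-1)u)$ by at most $2p$ in each coordinate. So $7\Lambda\|x_j-x\|_\infty\le20kp<7\Lambda$, which gives $x_j=x$. By Lemma~\ref{lem:labels}(a), the gates $g_1,g_3,g_5,g_7$ are one gate $g$. The first and the last arc show that $\xi$ and $\xi'$ are its entry and exit.

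\emph{This gate is true.} Suppose first that $g$ is branching. By~\eqref{eq:slack}, $\sigma_2=-|v_3-v_1|^2$. Since $\sigma_2\ge0$, we get $v_1=v_3$ and $\sigma_2=0$. By induction, $\xi_1$ and $\xi_2$ are the entry and exit of a true gate of $\beta1$. By Lemma~\ref{lem:labels}(a), this gate is the child $P_{v_3}$ of $g$. The same argument for step $6$ shows that $P_{v_5}$ is true. Validity now implies $v_3=v_5$. If $g$ is plain, then $v_3=v_5=0$ holds by definition.

In both cases, put $v=v_3=v_5$. By~\eqref{eq:slack},
\[
\sigma_4=2\ip{v}{z_5-z_3}+|v|^2-|z_5-z_3+v|^2=-|z_5-z_3|^2 .
\]
So $z_3=z_5$ and $\sigma_4=0$. As before, the child $Q_{v,z_3}$ of $g$ is true. Hence $g$ is true.
\end{proof}

The empty block has one entry $s$ and one exit $t$, and their slack is $0$. So for valid assignments, its graph has an $s$-$t$ path if and only if $\Phi$ is true. It remains to choose the parameters.

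\begin{proof}[Proof of Proposition~\ref{prop:comm}]
Hidden constants in this proof depend only on $\mu$, $L$ and $\zeta$. With $c_0$ from Theorem~\ref{thm:lift}, set
\[
S=LJ,\quad m=\mu J,\quad k=\lceil12/\zeta\rceil,\quad p=\big\lfloor N^{1/((k+3)S)}\big\rfloor,\quad b=\lceil3c_0\log N\rceil .
\]
If $\delta_0\le1/((k+3)L)$, then $p\ge2$ and $S\le\log N$. Also $K^S\le N$, so $M\le N^3$ and $b\ge c_0\log M$.

\emph{Layers.} There are $\sum_{j\le J}2^j\binom Sj\le(2eL)^J$ leaf blocks, each with $2b$ layers of arcs. Every other block is a prefix of a leaf block and adds at most six layers of arcs. Give all input-independent arcs to Alice. Whenever two consecutive layers of arcs belong to the same player, duplicate the vertex layer between them and give the matching that joins the two copies to the other player. This yields an instance of layered reachability with
\[
2\le h\le2(2b+6S)(2eL)^J\le c_1(6L)^J\log N .
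\]

\emph{Vertices.} The vertex sets do not depend on the input. By Lemma~\ref{lem:labels}(b), each layer has at most $4(2b)^{k+1}(7\Lambda)^{(k+2)S}$ vertices. Since $7\Lambda=28kp$, the total is at most $2^{O(J)}(\log N)^{O(1)}N^{(k+2)/(k+3)}$. This is at most $N$ if $\delta_0$ is small and $N$ is large.

\emph{Communication.} Consider a protocol with $C$ bits and $r$ messages, where
\[
r\le\Big(\frac{L}{\mu+1}\Big)^J\le\prod_{i=0}^{J-1}\frac{LJ-i}{(\mu+1)J-i}=\binom SJ\Big/\binom{J+m}{J}.
\]
By Lemma~\ref{lem:sound}, it evaluates $\Phi$ whenever the inner products form a valid assignment. If $C>2bM$, then $C\ge K^{2S}\ge K^{S+m}$. Otherwise Theorem~\ref{thm:lift} gives a parallel decision tree of depth $r$ with $O(C/b+1)$ queries that samples a transcript. We output the answer contained in that transcript, which is wrong with probability at most $1/3+2^{-\Omega(b)}\le2/5$. So Lemma~\ref{lem:query} applies. In both cases,
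\[
C+1=\Omega\big(K^{S+m}/36^S\big)\ge2^{-O(J)}N^{\frac{k}{k+3}(1+\mu/L)}\ge2^{-O(J)}N^{1+\mu/L-\zeta/2}.
\]
For small $\delta_0$ and large $N$, this gives $C\ge N^{1+\mu/L-\zeta}$.
\end{proof}

\section{Single-Source Shortest Paths}\label{sec:networks}

We first embed layered reachability into hybrid networks. Then we prove the three theorems.

\subsection{The Networks}

Take an instance of layered reachability with at most $N$ vertices and $h\ge2$, and fix integers $R,\omega\ge1$. The \emph{core} is the following undirected graph.
\begin{itemize}
\item Each vertex $y$ becomes a \emph{wire}, which is a path $y_{-R},\dots,y_R$ with unit weights.
\item Each arc $(y,y')$ of Alice becomes the edge $\{y_{-R},y'_{-R}\}$ with weight $\omega$.
\item Each arc $(y,y')$ of Bob becomes the edge $\{y_R,y'_R\}$ with weight $\omega$.
\end{itemize}
The source is $s_0$ and the target is $t_0$. Let $H=h(2R+\omega)$. We complete the core in two ways.

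\paragraph{Hub Network.}
Add a hub node, and join it to every $y_{-R}$ by a separate path of $H$ unit edges. This graph has at most $2NH$ nodes. For any $n\ge2NH$, we attach nodes of degree one to the hub, with unit weights, until there are $n$ nodes. The result is connected and has hop diameter at most $2(H+2R)\le4H$. It is unweighted if $\omega=1$.

\paragraph{Chain Network.}
Let $\omega=1$, and add isolated vertices to the instance until it has exactly $N$. Identify $y_i$ with the node $(i,y)$ of $C_{R,N}$. The edges of the core keep their weights. Every other edge of $C_{R,N}$ gets weight $H+2$. This is at most $n=(2R+1)N$ because $h<N$.

\begin{lemma}\label{lem:gap}
In both networks, $d(s_0,t_0)=H$ if $t$ is reachable from $s$, and $d(s_0,t_0)\ge H+2\omega$ otherwise.
\end{lemma}

\begin{proof}
A directed $s$-$t$ path gives a path of weight $H$ in the core. Now consider any simple $s_0$-$t_0$ path. If it leaves the core, its weight is at least $2H$ in the hub network and at least $H+2$ in the chain network. Both are at least $H+2\omega$.

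Suppose that it stays in the core. For $0<i<h$, the edges from $E_i$ and those from $E_{i+1}$ are attached to opposite ends of the wires of $V_i$. So the path traverses a whole wire of $V_i$. It also traverses half of the wires of $s$ and $t$. Wires therefore contribute at least $2Rh$.

The edges from each $E_i$ form a cut between $s_0$ and $t_0$, so the path uses an odd number of them. If it uses exactly one for each $i$, the corresponding arcs form a directed $s$-$t$ path, and its weight is at least $H$. Otherwise its weight is at least $H+2\omega$.
\end{proof}

We say that an algorithm \emph{decides} a network if the output of $t_0$ distinguishes the two cases of Lemma~\ref{lem:gap} with probability at least $2/3$, for all arc sets.

\begin{lemma}\label{lem:sim}
Suppose that an algorithm decides one of the two networks in $T$ rounds. Then there is a protocol for layered reachability with at most $2T+1$ messages that uses
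\begin{enumerate}
\item[(a)] $O((T+1)\,n\gamma\log n)$ bits if $T<R$, and
\item[(b)] $O((T+1)\,n(\gamma+\lambda)\log n)$ bits in the case of the hub network with finite $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the identifiers independently of the input, and take all randomness from the public coins. Let the adversary drop excess messages by a fixed rule. Give $y_i$ the \emph{height} $i$, and give all nodes outside the core the height $-R$. The heights of adjacent nodes differ by at most one. Alice's input affects only the initial states at height $-R$, and Bob's input only those at height $R$.

(a) We maintain the following invariant. After round $\tau$, Alice knows the states of all nodes of height less than $R-\tau$, and Bob knows the states of all nodes of height greater than $-R+\tau$. This holds for $\tau=0$. To simulate round $\tau+1\le T$, Alice announces the global messages sent from heights at most $0$, and Bob announces those sent from positive heights. Each player then knows every message received by the nodes in his or her new range, so the invariant is preserved. Since $T<R$, Alice knows the final state of $t_0$ and announces the answer.

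(b) Alice simulates the nodes of height at most $0$, and Bob simulates the others. In each round they announce the global messages and the messages on the at most $n$ edges between heights $0$ and $1$. At the end Alice announces the answer.
\end{proof}

\subsection{Small Global Capacity}

Fix $\eps\in(0,1/2)$ and an integer $L\ge3$ so large that
\begin{equation}\label{eq:L}
L/2\ge(3L^2)^{1/2-\eps}\qquad\text{and}\qquad L/2\ge(6L)^{1-\eps}.
\end{equation}
Take $c_1$ and $\delta_0$ from Proposition~\ref{prop:comm} for $\mu=1$ and $\zeta=1/(2L)$. Choose $0<\delta\le\min(1/9,\delta_0/2)$ so small that $(1-4\delta)(1+\frac1{2L})>1+2\delta$. Put
\[
N=\lfloor n^{1-4\delta}\rfloor,\qquad r_J=(L/2)^J,\qquad h_J=c_1(6L)^J\log n .
\]

\begin{lemma}\label{lem:hub}
Let $n$ be large, let $J\ge1$, and let $(6L)^J$, $R$, $\omega$ and $\gamma$ all be at most $n^\delta$. Suppose that $R\ge r_J/2$ or $\lambda\le n^\delta$. Then the vertex sets of Proposition~\ref{prop:comm} have $h\le h_J$, their hub network can be built on $n$ nodes, and deciding it takes more than $(r_J-1)/2$ rounds.
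\end{lemma}

\begin{proof}
We have $J\le\delta\log n\le\delta_0\log N$, so the proposition applies and gives $h\le h_J\le n^{2\delta}$. Hence $H\le3n^{3\delta}$ and $2NH\le n$.

Suppose that $T\le(r_J-1)/2$ rounds suffice. Then $T<R$ or $\lambda\le n^\delta$. Lemma~\ref{lem:sim} gives a protocol with at most $r_J$ messages and $O(n^{1+2\delta}\log n)$ bits. By the choice of $\delta$, this is less than $N^{1+1/(2L)}$, which contradicts Proposition~\ref{prop:comm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Let $J$ be the largest integer with $16h_Jr_J=16c_1(3L^2)^J\log n\le D$. Since $\log^2n\le D\le n^\delta$, we have $J\ge1$ and $(6L)^J\le n^\delta$. Take $\omega=1$ and $R=\lceil r_J/2\rceil$. The hub network is unweighted, and its diameter is at most $4h_J(2R+1)\le16h_Jr_J\le D$. By Lemma~\ref{lem:gap}, an SSSP algorithm decides it. By Lemma~\ref{lem:hub}, the algorithm needs $\Omega(r_J)$ rounds. Finally, \eqref{eq:L} and the maximality of $J$ give
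\[
r_J\ge(3L^2)^{J(1/2-\eps)}=\Omega\big((D/\log n)^{1/2-\eps}\big).
\]

(b) Let $J$ be the largest integer with $12h_J\le D$, and take $R=\omega=1$. The hub network is unweighted, and its diameter is at most $12h_J\le D$. Lemma~\ref{lem:hub} again gives a bound of $\Omega(r_J)$ rounds, and now $r_J\ge(6L)^{J(1-\eps)}=\Omega\big((D/\log n)^{1-\eps}\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $J$ be the largest integer with $h_J<1/\eta$. Since $\log^2 n\le1/\eta\le n^\delta$, we have $J\ge1$ and $(6L)^J\le n^\delta$. Take $R=\lceil r_J/2\rceil$ and $\omega=2R\le(6L)^J$. Then $H=4Rh$, and
\[
H+2\omega=(1+1/h)H>(1+\eta)H .
\]
So a $(1+\eta)$-approximation of $d(s_0,t_0)$ decides the hub network. By Lemma~\ref{lem:hub} this takes $\Omega(r_J)$ rounds, and $r_J\ge(6L)^{J(1-\eps)}=\Omega\big((\eta\log n)^{-(1-\eps)}\big)$.
\end{proof}

\subsection{Large Global Capacity}

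For the last theorem we choose the constants afresh.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Every node of $C_{R,N}$ is within $R$ hops of the target. So the target knows all weights after $R$ rounds of flooding.

For the lower bound, apply Proposition~\ref{prop:comm} with $L=\lceil8/\eps\rceil$, $\mu=L-2$, $\zeta=\eps/4$ and $J=\lfloor\delta_0\log N\rfloor$. For some constant $\delta_1>0$ and large $N$ we have $(L/(L-1))^J\ge N^{\delta_1}$. Hence every protocol with at most $N^{\delta_1}$ messages uses at least $N^{2-\eps/2}$ bits.

Suppose that an algorithm computes the distance in $T<R$ rounds. It decides the chain network, where we number the vertices so that $s_0$ and $t_0$ are the two given nodes. Lemma~\ref{lem:sim}(a) gives a protocol with at most $2n^\delta$ messages and $O(n^{2-\eps+\delta}\log n)$ bits. Since $N\ge n^{1-\delta}/3$, this is a contradiction if $\delta$ is small enough and $n$ is large.
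\end{proof}

\appendix
\section{Lifting from Queries to Communication}

We use the following case of~\cite[Theorem~5.1]{CFK}. That theorem covers every gadget of exponentially small discrepancy, and the inner product modulo $2$ on $b$ bits has discrepancy at most $2^{-b/2}$.

\begin{theorem}[Chattopadhyay, Filmus, Koroth, Meir and Pitassi]\label{thm:lift}
There is a constant $c_0$ such that the following holds for $M\ge2$ and $b\ge c_0\log M$. Consider a public-coin protocol on inputs $A,B\in(\{0,1\}^b)^M$ with $r$ messages and $C\le2bM$ bits. Then there is a randomized parallel decision tree of depth $r$ with $O(C/b+1)$ queries that, on every input $x\in\{0,1\}^M$, outputs a transcript of the protocol. Its output is within statistical distance $2^{-\Omega(b)}$ of the transcript on a uniformly random pair $(A,B)$ subject to $\ip{A_\ell}{B_\ell}\equiv x_\ell\pmod 2$ for all $\ell$.
\end{theorem}

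\end{document}
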